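# Weak\* approximation of subgradients beyond weakly compactly generated spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Mosco convergent sequences of convex functions which are uniformly bounded from above on some open set. For Banach spaces generated by a weakly precompact set, we characterize those in which every subgradient of every such limit is the weak\* limit of a sequence of subgradients. The criterion is a weak form of Efremov's sequential property of the dual ball. It is necessary in all Banach spaces, and it fails in an Asplund space $C(K)$ and in every space containing $\ell_1(\omega_1)$. Under the continuum hypothesis it is not sufficient without the generating set.

**Keywords:** subdifferentials, Attouch's theorem, Mosco convergence, weakly precompact sets, Efremov's property, Asplund spaces.

## 1. Introduction

On a reflexive Banach space, Mosco convergence of convex functions amounts to norm graph convergence of their subdifferentials together with a normalization, see Attouch (1984). In other spaces norm graph convergence corresponds to the stronger slice convergence, see Attouch and Beer (1993), Combari and Thibault (1998). Zagrodny (2005a,b; 2007) kept Mosco convergence and weakened the topology of the dual instead. He proved that every weakly compactly generated (WCG) space $X$ has the following property.

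**(W)** Let $f,f_1,f_2,\dots$ be proper lower semicontinuous convex functions on $X$. Assume that $f$ is the Mosco limit of $\{f_n\}$ and that the $f_n$ are uniformly bounded from above on a nonempty open set. Then for every $x^*\in\partial f(x)$ there are $x_n^*\in\partial f_n(x_n)$ with
$$x_n\to x,\qquad f_n(x_n)\to f(x),\qquad x_n^*\xrightarrow{weak^*}x^*.$$

Related theorems, again in WCG spaces, are due to Fitzpatrick and Lewis (2006) for support functions and to Correa, Pérez-Aros and Santander (2025) for $\Gamma$-convergence. Zagrodny (2026) treats Moreau envelopes under a uniformly Gâteaux differentiable norm. These results give sufficient conditions. They do not say which property of the space is responsible for (W), or whether (W) holds, for instance, in all Asplund spaces.

We answer the first question for the spaces generated by a weakly precompact set. This class contains all WCG spaces, all Asplund spaces and all spaces without a copy of $\ell_1$. Within it, (W) is equivalent to the following condition (Theorem 2).

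**(E$_\sigma$)** If $C_1\subset C_2\subset\dots$ are weak\* compact convex subsets of the dual unit ball, then every point of the weak\* closure of $\bigcup_nC_n$ is the weak\* limit of a sequence from $\bigcup_nC_n$.

The same requirement for all bounded convex sets is Efremov's property (E), see Plichko and Yost (2000). Thus (W) holds in classical spaces which are not WCG, such as the dual of the James tree space. The answer to the second question is negative (Theorem 4).

The proof also shows how much of the strong topology survives in Attouch's theorem. Under the boundedness assumption of (W), in a space without $\ell_1$, the Mosco limit is the supremum of norm limits of affine minorants of the $f_n$. Its Fréchet derivatives are then norm limits of subgradients (Theorem 3).

For arbitrary Banach spaces we prove only the necessity of (E$_\sigma$). Section 4 shows that there is a reason for this restriction: ZFC does not decide whether all spaces of density $\aleph_1$ with a weak\* Fréchet–Urysohn dual ball have (W). The other sections use no additional axioms.

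## 2. Preliminaries

All spaces are real. We write $B_X$ for the closed unit ball of $X$ and $\Gamma(X)$ for the set of proper lower semicontinuous convex functions. With $f^*$ the Fenchel conjugate,
$$x^*\in\partial_\epsilon f(x)\iff f(x)+f^*(x^*)\le\langle x^*,x\rangle+\epsilon .$$
We use the Brøndsted–Rockafellar theorem in the following form, see Phelps (1993).

**Theorem 1.** *Let $f\in\Gamma(X)$, $\epsilon\ge0$ and $y^*\in\partial_\epsilon f(y)$. There are $x$ and $x^*\in\partial f(x)$ with $\|x-y\|\le\sqrt\epsilon$ and $\|x^*-y^*\|\le\sqrt\epsilon$.*

We also need Fenchel duality, see Rockafellar (1966). If $g\in\Gamma(X)$ is finite and continuous at a point of a convex set $K$, and $g\ge-t$ on $K$, then some $w^*\in X^*$ satisfies
$$g^*(w^*)+\sup_{x\in K}\langle-w^*,x\rangle\le t. \tag{1}$$

A function $f$ is the Mosco limit of $\{f_n\}$ if

**S1:** $f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$ weakly;

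**S2:** every $x$ is the norm limit of a sequence $\{y_n\}$ with $f_n(y_n)\to f(x)$.

Both conditions pass to subsequences. We call $\{f_n\}$ *qualified* if it is uniformly bounded from above on a nonempty open set.

A set is weakly precompact if each sequence in it has a weakly Cauchy subsequence. A space $X$ is *weakly precompactly generated* (WPG) if such a set spans a dense subspace, see Haydon (1980). By the interpolation method of Davis, Figiel, Johnson and Pełczyński (1974), this holds exactly when there is a bounded operator $T:Z\to X$ with dense range such that $Z$ contains no copy of $\ell_1$. Such a space $Z$ has two properties that we shall use.

**R1:** $B_Z$ is weakly precompact, see Rosenthal (1974).

**R2:** Every point in the weak closure of a bounded subset of $Z$ is the weak limit of a sequence from that subset.

For separable $Z$, R2 follows from Odell and Rosenthal (1975) and Bourgain, Fremlin and Talagrand (1978). The general case follows because the weak topology is countably tight.

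A topological space is Fréchet–Urysohn if every point in the closure of a subset is the limit of a sequence from that subset. If $B_{X^*}$ is weak\* Fréchet–Urysohn, as it is when $X$ is WCG, then $X$ has (E$_\sigma$).

## 3. Results

**Theorem 2.** *Every Banach space with property* (W) *has property* (E$_\sigma$). *For WPG spaces the two properties are equivalent.*

We begin with some notation. Let $f\in\Gamma(X)$ be the Mosco limit of a qualified sequence $\{f_n\}\subset\Gamma(X)$. After a translation we may assume that $f_n\le c$ on $rB_X$, where $r>0$. By S1 the same bound holds for $f$, so
$$f_n^*(v^*)\ge r\|v^*\|-c,\qquad f^*(v^*)\ge r\|v^*\|-c. \tag{2}$$
Consequently, for each $t$ the convex sets
$$L_n(t):=\{f_n^*\le t\},\qquad L(t):=\{f^*\le t\}$$
are weak\* compact and uniformly bounded. Passing to the limit in $\langle w_n^*,y_n\rangle-f_n(y_n)\le f_n^*(w_n^*)$, with $y_n$ from S2, we obtain
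$$\limsup f_n^*(w_n^*)\le t\ \Longrightarrow\ \text{all weak* cluster points of }\{w_n^*\}\text{ lie in }L(t). \tag{3}$$

Let $T:Z\to X$ be a bounded operator, where $Z$ contains no $\ell_1$. The seminorm $|v^*|_T:=\|T^*v^*\|$ is weak\* lower semicontinuous on $X^*$. We write $\operatorname{diam}_T$ and $\operatorname{dist}_T$ for the corresponding diameter and distance. The distance between two sets is the infimum of the distances between their points.

The first lemma reduces (W) to a statement about conjugates.

**Lemma 1.** *Let $x^*\in\partial f(x)$, $w_n^*\xrightarrow{weak^*}x^*$ and $\limsup f_n^*(w_n^*)\le f^*(x^*)$. Then there are $x_n^*\in\partial f_n(x_n)$ with $x_n\to x$, $f_n(x_n)\to f(x)$ and $\|x_n^*-w_n^*\|\to0$.*

*Proof.* Take $y_n\to x$ from S2. The nonnegative numbers
$$\epsilon_n:=f_n(y_n)+f_n^*(w_n^*)-\langle w_n^*,y_n\rangle$$
tend to zero. For large $n$ we have $w_n^*\in\partial_{\epsilon_n}f_n(y_n)$, and Theorem 1 provides $x_n$ and $x_n^*$. The inequality $f_n(x_n)\le f_n(y_n)+\langle x_n^*,x_n-y_n\rangle$ and S1 give $f_n(x_n)\to f(x)$. The finitely many remaining terms are chosen arbitrarily in the graphs of $\partial f_n$. ■

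The next lemma is where weak convergence in S1 is used.

**Lemma 2.** *Let $f^*(v^*)<t$, let $F\subset X$ be finite and nonempty, and let $\epsilon>0$. There is a finite-dimensional subspace $M\subset Z^*$ such that, for all large $n$, some $w_n^*\in L_n(t)$ satisfies*
$$\max_{x\in F}|\langle w_n^*-v^*,x\rangle|+\operatorname{dist}\big(T^*(w_n^*-v^*),M\big)\le\epsilon .$$

*Proof.* Put $\lambda:=(t+c)/\epsilon$, which is positive by (2), and $P:=\operatorname{conv}(F\cup-F)$. For a finite-dimensional $M\subset Z^*$ with annihilator $M_\perp\subset Z$, let
$$K_M:=\lambda\big(P+T(B_Z\cap M_\perp)\big).$$
We claim that, for some $M$,
$$f_n-v^*\ge-t\ \text{ on }K_M\ \text{ for all large }n. \tag{4}$$

Suppose not. Then $(0,0)$ is in the weak closure in $Z\times\mathbb R$ of the set of pairs $(z,1/n)$ such that $z\in B_Z$ and
$$(f_n-v^*)\big(\lambda(p+Tz)\big)<-t\quad\text{for some }p\in P.$$
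By R2, applied to $Z\times\mathbb R$, this inequality holds for sequences $n_k\to\infty$, $z_k\to0$ weakly and $p_k\in P$. We may assume that $n_k$ is strictly increasing and $p_k\to p$. Then S1 yields $(f-v^*)(\lambda p)\le-t$. This gives $f^*(v^*)\ge t$, a contradiction.

Each $f_n$ is continuous at $0\in K_M$, and $K_M$ is symmetric. Hence (1) and (4) give $w_n^*$ with
$$f_n^*(w_n^*)+\lambda\Big(\max_{x\in F}|\langle w_n^*-v^*,x\rangle|+\operatorname{dist}\big(T^*(w_n^*-v^*),M\big)\Big)\le t .$$
Thus $w_n^*\in L_n(t)$, and the estimate follows from $f_n^*\ge-c$. ■

The following is an operator form of the weak\* strong regularity of duals of spaces without $\ell_1$. That phenomenon goes back to Bourgain, see Ghoussoub, Godefroy, Maurey and Schachermayer (1987). We include a proof.

**Lemma 3.** *Let $H\subset X^*$ be nonempty, bounded and convex, and let $\epsilon>0$. There are nonempty convex relatively weak\* open sets $O_1,\dots,O_m\subset H$ with*
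$$\operatorname{diam}_T\Big(\frac1m\sum_{i=1}^mO_i\Big)\le\epsilon .$$

*Proof.* Assume the contrary. We construct nonempty convex relatively open sets $O_s$, indexed by finite binary words, starting from $O_\emptyset=H$.

Given the sets $O_s$ with $|s|=k$, there are $z_k\in B_Z$ and $u_{s0}^*,u_{s1}^*\in O_s$ such that
$$2^{-k}\sum_{|s|=k}\langle u_{s1}^*-u_{s0}^*,Tz_k\rangle>\epsilon .$$
Put $O_{si}:=\{u^*\in O_s:|\langle u^*-u_{si}^*,Tz_k\rangle|<\epsilon/4\}$.

Choose $p_s^*\in O_s$ for every word $s$. On the compact space $\{0,1\}^{\mathbb N}\times\overline H^{\,w^*}$ let $\mu$ be a weak\* cluster point of the probability measures
$$2^{-N}\sum_{|s|=N}\delta_{(s000\dots,\,p_s^*)}.$$
Consider the continuous functions
$$r_k(\sigma,p^*):=2\sigma_{k+1}-1,\qquad g_k(\sigma,p^*):=\langle p^*,Tz_k\rangle .$$
The $r_k$ are orthonormal in $L_2(\mu)$, and by construction $\int r_kg_k\,d\mu\ge\epsilon/4$ for every $k$.

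By R1 a subsequence of $\{g_k\}$ converges pointwise. Being uniformly bounded, it converges in $L_2(\mu)$. Along this subsequence $\int r_kg_k\,d\mu\to0$, a contradiction. ■

Lemma 2 places the approximating functionals near a compact set, but they may keep moving within it. Averaging removes this motion.

**Proposition 1.** *For every $t$, the set $\{f^*<t\}$ is contained in the weak\* closure of*
$$A(t):=\{w^*\in L(t):\operatorname{dist}_T(w^*,L_n(t))\to0\}.$$

*Proof.* Put $H:=\{f^*<t\}$. We show first that every nonempty relatively weak\* open set $O\subset H$ satisfies
$$\operatorname{dist}_T(O,L_n(t))\to0. \tag{5}$$

Fix $v^*\in O$ and $t'$ with $f^*(v^*)<t'<t$. There is a finite set $F$ such that, for all small $\epsilon>0$, the set $O$ contains every $w^*\in H$ with $\max_{x\in F}|\langle w^*-v^*,x\rangle|\le\epsilon$. Lemma 2 gives $w_n^*\in L_n(t')$ with
$$\|T^*(w_n^*-v^*)-m_n\|\le\epsilon,$$
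where $\{m_n\}$ is a bounded sequence in a finite-dimensional space.

Every subsequence has a further subsequence along which $m_n\to m$. Let $w^*$ be a weak\* cluster point of the corresponding $w_n^*$. By (3) we have $w^*\in O$, and by lower semicontinuity $\|T^*(w^*-v^*)-m\|\le\epsilon$. Hence $\limsup|w_n^*-w^*|_T\le2\epsilon$ along this subsequence. It follows that $\limsup_n\operatorname{dist}_T(O,L_n(t))\le2\epsilon$, which proves (5).

Now let $O$ be convex as well. We construct sets $O=H_0\supset H_1\supset\dots$, each a finite convex combination of nonempty convex relatively open subsets of $H$. To pass from $H_{k-1}=\sum_i\lambda_iO_i$ to $H_k$, replace each $O_i$ by an average of its relatively open convex subsets which has diameter at most $1/k$. This is possible by Lemma 3. Convexity of the $O_i$ gives $H_k\subset H_{k-1}$, and $\operatorname{diam}_TH_k\le1/k$.

Since $L_n(t)$ is convex, (5) implies
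$$\lim_n\operatorname{dist}_T(H_k,L_n(t))=0\quad\text{for every }k.$$
The weak\* closures of the $H_k$ have a common point $w^*\in L(t)$. This point is within $1/k$ of every point of $H_k$ in the seminorm $|\cdot|_T$. Therefore $w^*\in A(t)\cap\overline O^{\,w^*}$. Since $O$ can be taken inside any closed weak\* neighbourhood of a point of $H$, the assertion follows. ■

*Proof of Theorem 2.* Assume (W). Let $C_1\subset C_2\subset\dots$ be as in (E$_\sigma$), without loss of generality nonempty, and let $C$ be the weak\* closure of their union. The support functions $f_n$ of $C_n$ are Lipschitz with constant 1 and increase to the support function $f$ of $C$. So the sequence is qualified and satisfies S2. If $x_n\to x$ weakly, then for every $m$
$$\liminf_n f_n(x_n)\ge\liminf_n f_m(x_n)\ge f_m(x),$$
which gives S1. Since $\partial f(0)=C$ and all subgradients of $f_n$ belong to $C_n$, property (W) yields (E$_\sigma$).

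Conversely, let $X$ be a nonzero WPG space with (E$_\sigma$), and choose $T$ with dense range. On bounded sets, convergence in $|\cdot|_T$ then implies weak\* convergence. Let $x^*\in\partial f(x)$ and $t:=f^*(x^*)$. Choose $R$ so that $RB_{X^*}$ contains $L(t+1)$ and all $L_n(t+1)$. Fix $u\in X$ and $u^*\in X^*$ with $\langle u^*,u\rangle=1$.

For $k,N\in\mathbb N$, let $D_{k,N}$ consist of those $v^*\in RB_{X^*}$ for which

- $|\langle v^*-x^*,u\rangle|\le1/k$;
- for every $n\ge N$ there is $w^*\in L_n(t+1/k)$ with $|v^*-w^*|_T\le1/k$.

These sets are convex and weak\* compact, and they increase with $N$. By Proposition 1, applied at the level $t+1/k$, the point $x^*$ is in the weak\* closure of $\bigcup_ND_{k,N}$ for every $k$.

We now translate these sets so that the index $k$ can be read from the value at $u$. This is a convex version of a familiar device for Fréchet–Urysohn spaces. Put
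$$C_N:=\operatorname{conv}\bigcup_{k\le N}\Big(D_{k,N}+\frac2ku^*\Big).$$
The sets $C_N$ are convex, weak\* compact, increasing and uniformly bounded. The weak\* closure of their union contains $x^*+2u^*/k$ for every $k$, hence it contains $x^*$. By (E$_\sigma$) there are $N_1<N_2<\dots$ and convex combinations
$$y_j^*=\sum_{k\le N_j}\lambda_{jk}\Big(v_{jk}^*+\frac2ku^*\Big),\qquad v_{jk}^*\in D_{k,N_j},$$
with $y_j^*\xrightarrow{weak^*}x^*$. Here terms of weight zero are omitted. The first condition defining $D_{k,N}$ gives
$$\delta_j:=\sum_k\frac{\lambda_{jk}}k\le\langle y_j^*-x^*,u\rangle\longrightarrow0 .$$

For $N_j\le n<N_{j+1}$ choose $w_{kn}^*\in L_n(t+1/k)$ with $|v_{jk}^*-w_{kn}^*|_T\le1/k$, and put $w_n^*:=\sum_k\lambda_{jk}w_{kn}^*$. Then
$$\|w_n^*\|\le R,\qquad f_n^*(w_n^*)\le t+\delta_j,\qquad |w_n^*-y_j^*|_T\le(1+2|u^*|_T)\,\delta_j .$$
Thus $w_n^*\xrightarrow{weak^*}x^*$ and $\limsup f_n^*(w_n^*)\le f^*(x^*)$. Lemma 1 completes the proof. ■

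**Remark 1.** Theorem 2 contains Zagrodny's theorem that WCG spaces have (W), though not his additional uniform estimate on the generating set. It also shows that a WPG space has (W) as soon as (W) holds for bounded increasing sequences of support functions.

**Example 1.** The next two spaces have (W). They are nonseparable and have weak\* separable duals, so they are not WCG.

(a) The dual $JT^*$ of the James tree space contains no $\ell_1$, see Lindenstrauss and Stegall (1975). Its dual ball is weak\* Fréchet–Urysohn by Odell and Rosenthal (1975) and Bourgain, Fremlin and Talagrand (1978).

(b) Let $K$ be the double arrow space. The space $C(K)$ contains $\ell_1$. It is generated by the indicators of clopen initial segments, which form a weakly precompact set because they are linearly ordered. Its dual ball is a Rosenthal compactum by Godefroy (1980), hence weak\* Fréchet–Urysohn.

Proposition 1 has a second consequence, in the norm topology. Call a continuous affine function $v^*-s$ *attainable* if there are $v_n^*\to v^*$ in norm and $s_n\to s$ such that $v_n^*-s_n\le f_n$ for large $n$. Slice convergence means that S2 holds and *every* continuous affine minorant of $f$ is attainable, see Attouch and Beer (1993). The next theorem identifies the corresponding condition for Mosco convergence. The closest earlier result we know is that of Borwein and Vanderwerff (1996), which concerns uniform convergence to an affine limit in spaces without $\ell_1$.

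**Theorem 3.** *Let $X$ contain no copy of $\ell_1$, let $f\in\Gamma(X)$, and let $\{f_n\}\subset\Gamma(X)$ be qualified.*

**a:** *$f$ is the Mosco limit of $\{f_n\}$ if and only if S2 holds and $f$ is the supremum of the attainable affine functions.*

**b:** *If $f$ is the Mosco limit of $\{f_n\}$ and is Fréchet differentiable at $x$, then there are $x_n^*\in\partial f_n(x_n)$ with*
$$x_n\to x,\qquad f_n(x_n)\to f(x),\qquad\|x_n^*-f'(x)\|\to0. \tag{6}$$

**c:** *If $X$ is Asplund and $f$ is finite everywhere, then $f$ is the Mosco limit of $\{f_n\}$ if and only if (6) can be achieved at every point of Fréchet differentiability of $f$.*

*Statements* (a) *and* (b) *fail in every Banach space containing $\ell_1$.*

*Proof.* (a) Assume Mosco convergence. By S2, attainable functions lie below $f$. Given $x$ and $\alpha<f(x)$, choose $v^*$ and $t>f^*(v^*)$ with $\langle v^*,x\rangle-t>\alpha$. Proposition 1, with $T$ the identity, gives $w^*\in A(t)$ with $\langle w^*,x\rangle-t>\alpha$. The function $w^*-t$ is attainable, so $f$ is the required supremum.

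Conversely, if $v^*-s$ is attainable and $x_n\to x$ weakly, then $\liminf f_n(x_n)\ge\langle v^*,x\rangle-s$. Taking the supremum gives S1.

(b) By (a) there are attainable functions $v_j^*-s_j$ whose values at $x$ tend to $f(x)$. Then $v_j^*\in\partial_{\epsilon_j}f(x)$ with $\epsilon_j\to0$. Fréchet differentiability gives $v_j^*\to f'(x)$ in norm, and hence $s_j\to f^*(f'(x))$. A diagonal argument produces $w_n^*\to f'(x)$ in norm with $\limsup f_n^*(w_n^*)\le f^*(f'(x))$. Now apply Lemma 1.

(c) One implication is (b). For the other, note that $f$ is locally Lipschitz and its points of Fréchet differentiability are dense. By (6), the tangent function at each such point is attainable. The supremum of these tangent functions is $f$, which gives S1 as in (a). Condition S2 holds on a dense set by (6), and everywhere by continuity of $f$ and a diagonal argument.

Finally, if $X$ contains $\ell_1$, there are norm-one functionals $x_n^*$ tending to zero uniformly on weakly compact sets, see Ørno (1991) or Valdivia (1993). The qualified sequence $f_n=x_n^*$ has Mosco limit $0$. No affine function is attainable, and (6) is impossible. ■

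By Theorem 3, Fréchet derivatives of the limit can always be approximated in an Asplund space. Other subgradients need not be approximable even in the weak\* topology.

**Theorem 4.** *There is a scattered compact space $K$ of weight $\aleph_1$ such that the Asplund space $C(K)$ fails* (W). *Every Banach space containing $\ell_1(\omega_1)$ also fails* (W).

*Proof.* We use the injective version of Todorcevic's function $\rho$, see Section 3.2 of Todorcevic (2007). It assigns a nonnegative integer $\rho(\alpha,\beta)$ to each pair $\alpha<\beta<\omega_1$, and for $\alpha<\beta<\gamma$ it satisfies
$$\rho(\alpha,\gamma)\ne\rho(\beta,\gamma),\qquad\rho(\alpha,\gamma)\le\max\{\rho(\alpha,\beta),\rho(\beta,\gamma)\}. \tag{7}$$
Put
$$F_n(\gamma):=\{\gamma\}\cup\{\alpha<\gamma:\rho(\alpha,\gamma)\le n\}.$$
This set has at most $n+2$ elements. Identify subsets of $\omega_1$ with points of $\{0,1\}^{\omega_1}$. Let $K_n$ be the closure of $\{F_m(\gamma):m\le n,\ \gamma<\omega_1\}$, and let $K$ be the closure of $\bigcup_nK_n$.

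Each member of $K_n$ has at most $n+2$ elements, so $K_n$ is scattered. Let $A\in K\setminus\bigcup_nK_n$, and let $\alpha<\beta\in A$. Every neighbourhood of $A$ contains sets $F_m(\gamma)$ with $m\ge\rho(\alpha,\beta)$. By (7), such a set contains $\alpha$ if it contains $\beta$. Hence $\alpha\in A$, and $A$ is an initial segment of $\omega_1$.

The initial segments form a copy of the scattered compact space $[0,\omega_1]$. Thus $K$ is a countable union of closed scattered sets. By the Baire theorem it is scattered, and so $C(K)$ is Asplund.

Every nonempty finite subset of $\omega_1$ is contained in some $F_n(\gamma)$. Therefore the full set $\omega_1$ is a point of $K$; denote it by $p$. Let $C_n$ be the set of Radon probability measures on $K_n$. Then $\delta_p$ is in the weak\* closure of $\bigcup_nC_n$.

The coordinate functions $\pi_\alpha\in C(K)$ satisfy
$$\sum_{\alpha<\omega_1}\langle\mu,\pi_\alpha\rangle\le n+2\qquad(\mu\in C_n).$$
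So, for any sequence in $\bigcup_nC_n$, there is a $\pi_\alpha$ on which all its terms vanish. Since $\langle\delta_p,\pi_\alpha\rangle=1$, the sequence does not converge to $\delta_p$. Hence $C(K)$ fails (E$_\sigma$), and by Theorem 2 it fails (W). Explicitly, (W) fails for $f_n(x)=\max_{K_n}x$ at $\delta_p\in\partial f(0)$, where $f(x)=\max_Kx$. The weight of $K$ is exactly $\aleph_1$, because separable spaces have (E$_\sigma$).

Property (E$_\sigma$) passes to quotients, since their duals are weak\* closed subspaces of the dual. It also passes to a subspace $Y\subset X$. Indeed, given $C_n\subset B_{Y^*}$, consider
$$C_n':=\{x^*\in B_{X^*}:x^*|_Y\in C_n\}.$$
By compactness, restriction maps the weak\* closure of $\bigcup_nC_n'$ onto that of $\bigcup_nC_n$, and it preserves weak\* convergence.

The space $C(K)$ is a quotient of $\ell_1(\omega_1)$. So no space containing $\ell_1(\omega_1)$ has (E$_\sigma$), and Theorem 2 applies. ■

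In particular, (W) fails in $\ell_\infty$, in $L_\infty[0,1]$ and in the space of finite measures on $[0,1]$.

## 4. Spaces without a weakly precompact generating set

We now ask whether the generating set can be removed from Theorem 2. The answer is consistently negative, even if (E$_\sigma$) is strengthened to the Fréchet–Urysohn property. Recall that $\mathfrak b$ is the least size of a family in $\mathbb N^{\mathbb N}$ which is not eventually dominated by a single function.

**Theorem 5.** *Consider the Banach spaces of density $\aleph_1$ whose dual ball is weak\* Fréchet–Urysohn.*

**a:** *If $\mathfrak b>\aleph_1$ and $2^{\aleph_0}<2^{\aleph_1}$, all of them have* (W).

**b:** *Under the continuum hypothesis, one of them fails* (W), *even for functions $f_n$ which are maxima of finitely many continuous linear functionals.*

The assumptions of (a) are consistent with ZFC. They hold after a finite support iteration of Hechler forcing of length $\omega_2$ over a model of $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_1}=\aleph_3$.

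*Proof of* (a). We keep the notation of Section 3. Let $x^*\in\partial f(x)$ and $t:=f^*(x^*)$.

Suppose first that $v^*$ is a $G_\delta$ point of $L(t)$. Then there are $z_1,z_2,\dots\in X$ which separate $v^*$ from all other points of $L(t)$. Apply Lemma 2 with $Z=\{0\}$, the level $t+1/j$, the set $F=\{z_1,\dots,z_j\}$ and $\epsilon=1/j$. A diagonal argument gives $w_n^*$ with
$$\limsup f_n^*(w_n^*)\le t,\qquad\langle w_n^*-v^*,z_i\rangle\to0\ \text{ for every }i.$$
By (3), the only weak\* cluster point of this bounded sequence is $v^*$. So $w_n^*\xrightarrow{weak^*}v^*$.

The dual ball is Fréchet–Urysohn and has weight at most $\aleph_1$. Its cardinality is therefore at most $\aleph_1^{\aleph_0}=2^{\aleph_0}<2^{\aleph_1}$. The Čech–Pospíšil theorem states that a nonempty compact Hausdorff space without $G_\delta$ points has at least $2^{\aleph_1}$ points, see Engelking (1989). Applying it to closed $G_\delta$ subsets of $L(t)$, we see that the $G_\delta$ points are dense in $L(t)$.

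Choose such points $v_k^*\xrightarrow{weak^*}x^*$, and let $\{w_{k,n}^*\}_n$ be the corresponding sequences. For each $z$ in a fixed dense subset of $X$ of size $\aleph_1$, choose $N_z(k)$ such that
$$|\langle w_{k,n}^*-v_k^*,z\rangle|\le1/k\quad\text{for }n\ge N_z(k).$$
Since $\mathfrak b>\aleph_1$, a strictly increasing function $N$ eventually dominates all the $N_z$. We may also require that $w_{k,n}^*\in L_n(t+1/k)$ for $n\ge N(k)$. Put $w_n^*:=w_{k,n}^*$ for $N(k)\le n<N(k+1)$. This sequence satisfies the assumptions of Lemma 1. ■

The space for (b) is a variant of the Johnson–Lindenstrauss spaces. Diagonal constructions of such spaces under the continuum hypothesis were used for property (E) by Avilés, Martínez-Cervantes and Rodríguez (2019).

*Proof of* (b). Identify $\mathbb N=\{1,2,\dots\}$ with the binary tree by means of binary expansions. The nodes of level $l$ are the integers in $[2^l,2^{l+1})$. A set of nodes is *dense* if it contains an extension of every node.

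*Step 1: a transfinite construction.* For $\alpha<\omega_1$ we construct distinct branches $b_\alpha$, infinite sets $A_\alpha\subset b_\alpha$, and sets
$$S_\alpha\subset\{(k,n):k\le n,\ n\in b_\alpha\}.$$
Each $S_\alpha$ will be the graph of a function $k\mapsto n$ with domain $D_\alpha$. We require:

**i:** $A_\alpha\cap D_\alpha=\emptyset$, and $A_\alpha\cap D_\beta$ is finite for all $\alpha,\beta$;

**ii:** the complement of any finite union of sets $D_\beta$ is dense;

**iii:** if $\mu_n$ are probability measures on $\{1,\dots,n\}$ and $\mu_n\{k\}\to0$ for every $k$, then for some $\alpha$
$$\limsup_n\big(\mu_n(A_\alpha)+\mu_n\{k:(k,n)\in S_\alpha\}\big)>0 .$$

By the continuum hypothesis, the sequences in (iii) can be listed in type $\omega_1$. At stage $\alpha$ let $\{\mu_n\}$ be the $\alpha$-th of them. List the ordinals below $\alpha$ as $\beta_1,\beta_2,\dots$, with repetitions if needed; for $\alpha=0$ the unions below are empty. The sets
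$$R_j:=\mathbb N\setminus\bigcup_{i\le j}D_{\beta_i}$$
are dense. By the Baire theorem there is a new branch $b_\alpha$ meeting every $R_j$ in an infinite set.

Start with $n_0=0$. Given $n_{j-1}$, choose $a_j\in R_j\cap b_\alpha$ and an extension $r_j\in R_j$ of the node $j$, both larger than $n_{j-1}$. Then choose $n_j\in b_\alpha$ larger than $a_j$ and $r_j$, and put
$$G_j:=\{k:\max(a_j,r_j)<k\le n_j\}\setminus\bigcup_{i\le j}A_{\beta_i}.$$
If $\mu_n(A_\beta)\to0$ for every $\beta<\alpha$, take $n_j$ so large that $\mu_{n_j}(G_j)\ge1/2$. Otherwise (iii) already holds for this sequence. Define
$$A_\alpha:=\{a_j:j\in\mathbb N\},\qquad S_\alpha:=\bigcup_jG_j\times\{n_j\}.$$

The sets $G_j$ are disjoint, and their union $D_\alpha$ contains none of the points $a_j,r_j$. Condition (i) follows from this, from $a_j\in R_j$ and from the definition of $G_j$. The points $r_j$ witness (ii). The choice of $n_j$ gives (iii).

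*Step 2: the space.* Consider real arrays $x(k,n)$, where $k\ge1$ and $n\ge0$, with the norm
$$\|x\|:=\sup_k\max\Big\{\sup_n|x(k,n)|,\ \frac1k\sum_n|x(k,n)|\Big\}. \tag{8}$$
Let $h_\alpha$ be the indicator of $(A_\alpha\times\{0\})\cup S_\alpha$. For each $k$ it has at most one nonzero entry. Let $X$ be the closed span of the finitely supported arrays and the $h_\alpha$. The density of $X$ is $\aleph_1$.

Let $h_\alpha^l$ be the restriction of $h_\alpha$ to $k\ge2^l$. The difference $h_\alpha-h_\alpha^l$ is finitely supported. Suppose that $b_{\alpha_1},\dots,b_{\alpha_m}$ pass through distinct nodes of level $l$. Then $m\le2^l$, and the arrays $h_{\alpha_i}^l$ have disjoint supports. Consequently
$$\Big\|\sum_{i\le m}\pm h_{\alpha_i}^l\Big\|\le1. \tag{9}$$

*Step 3: the dual ball is Fréchet–Urysohn.* By translation and scaling, it is enough to consider a set $D\subset B_{X^*}$ with $0$ in its weak\* closure. For a node $s$ of level $l$ put
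$$w(x^*,s):=\sup\{|\langle x^*,h_\alpha^l\rangle|:s\in b_\alpha\},$$
with $\sup\emptyset=0$. For $x^*\in D$, the sum of these numbers over each level is at most 1, by (9).

Let $\mathcal U$ be an ultrafilter on $D$ converging weak\* to $0$, and put
$$w(s):=\lim_{\mathcal U}w(x^*,s),\qquad w_\alpha:=\inf_{s\in b_\alpha}w(s).$$
Finitely many distinct branches separate at some level, so $\sum_\alpha w_\alpha\le1$. In particular, $w_\alpha>0$ for only countably many $\alpha$.

We can therefore choose a sequence $x_i^*\in D$ that meets the following countably many requirements. It tends to zero on every unit array and on every $h_\alpha$ with $w_\alpha>0$, and $w(x_i^*,s)\to w(s)$ for every node $s$. For each remaining $\alpha$ and each $s\in b_\alpha$ of level $l$,
$$\limsup_i|\langle x_i^*,h_\alpha\rangle|=\limsup_i|\langle x_i^*,h_\alpha^l\rangle|\le w(s).$$
The infimum of the right-hand side over $s\in b_\alpha$ is zero. Hence $x_i^*\xrightarrow{weak^*}0$.

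*Step 4: the functions.* Put
$$f_n(x):=\max_{k\le n}\big(x(k,0)+x(k,n)\big),\qquad f(x):=\sup_kx(k,0).$$
These functions are convex and Lipschitz with constant 2, so $\{f_n\}$ is qualified.

For fixed $k$, the map $x\mapsto x(k,\cdot)$ is bounded from $X$ to $\ell_1$. If $x_n\to x$ weakly, the Schur property of $\ell_1$ gives $x_n(k,0)+x_n(k,n)\to x(k,0)$. This proves S1.

Next, let $x=y+\sum_{i\le m}c_ih_{\alpha_i}$, where $y$ is finitely supported and the $\alpha_i$ are distinct. The sets $A_{\alpha_i}$ have finite pairwise intersections, and so do the sets $S_{\alpha_i}$. Together with (i), this gives $k_0$ such that
$$x(k,0)+x(k,n)\in\{0,c_1,\dots,c_m\}\qquad(k_0<k\le n).$$
Taking large $k\in A_{\alpha_i}$ shows that $f(x)\ge c_i$. Taking large $k$ in another set $A_\beta$ shows that $f(x)\ge0$. For $k\le k_0$ we have $x(k,n)\to0$ as $n\to\infty$. Therefore
$$\limsup f_n(x)\le f(x),\qquad f(x)\ge0 .$$
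By density and the common Lipschitz bound, both inequalities hold on all of $X$. Thus $f$ is the Mosco limit of $\{f_n\}$, and $0\in\partial f(0)$.

Every subgradient $x_n^*$ of $f_n$, at any point, has the form
$$\langle x_n^*,x\rangle=\sum_{k\le n}\mu_n\{k\}\big(x(k,0)+x(k,n)\big)$$
with a probability measure $\mu_n$. Suppose that $x_n^*\xrightarrow{weak^*}0$. Testing on the unit array at $(k,0)$ gives $\mu_n\{k\}\to0$. Testing on the arrays $h_\alpha$ then contradicts (iii). So $X$ fails (W). ■

**Remark 2.** The same construction shows that, under the continuum hypothesis, Theorem 2 needs weak convergence in S1. Replace (8) by the supremum norm. The resulting space is spanned by $c_0$ and the indicators of an almost disjoint family. It embeds in $C(K)$ for a scattered $K$, so it is Asplund. Step 3 is unchanged, the functions $f_n$ still converge pointwise to $f$, and $0\in\partial f(0)$ still has no weak\* approximation. Thus the theorem of Fitzpatrick and Lewis (2006) on pointwise convergence cannot be extended in ZFC to the class of spaces obtained in Theorem 2.
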